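# The evaluation complexity of Lipschitz monotone equations with many targets, with application to paths and workspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Motion control requires solving one equation $F(x)=\psi$ for a whole set of targets $\psi$. We ask how many evaluations of $F$ are needed to reach residual $\epsilon$ at every target. The map is monotone and $L$-Lipschitz on $\mathbb R^n$, the targets are known in advance, each has a solution of norm at most $R$, and $n$ is unrestricted. We introduce a packing capacity that measures the number of independent equations in an arbitrary compact target set. If an $m$-point $\epsilon/8$-approximation of the set has capacity $\Gamma$, a deterministic self-scaling algorithm needs at most $m+\Gamma LR/\epsilon$ evaluations, up to a factor $(mLR/\epsilon)^{o(1)}$. When $\epsilon$ and the diameter of the set are small relative to $LR$, a robust version of the capacity gives a lower bound for all randomized algorithms.

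The bounds yield sharp exponents for periodic families. A smooth path of such diameter costs $\epsilon^{-3/2+o(1)}$ evaluations, and a smooth family of dimension $d\ge2$ costs $\epsilon^{-d+o(1)}$. The latter is only $\epsilon^{-o(1)}$ per distinguishable target, whereas one target alone costs order $1/\epsilon$. For smoothness $1<\alpha\le2$, the worst-case exponent is $1+1/\alpha$ for paths and $d-1+2/\alpha$ for $d\ge2$.

## 1 Introduction

Derivative-free solvers for monotone equations are often applied to a family of problems of the form

$$F(x)=\psi,\qquad \psi\in\Psi, \tag{1}$$

where $\Psi$ is a known compact subset of a task space $E\subseteq\mathbb R^n$. We assume that, for all $x,y\in\mathbb R^n$,

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|, \tag{2}$$

and that every target has a solution of norm at most $R$. Let $N(\Psi,\epsilon)$ be the least number of evaluations that suffices, in every dimension $n$ and for every such $F$, to return points $x(\psi)$ with $\|F(x(\psi))-\psi\|\le\epsilon$ for all $\psi\in\Psi$. Randomized algorithms must succeed with probability at least $1/2$. Only evaluations of $F$ are counted.

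Ibrahim et al. [1] combined the hyperplane projection method [2] with conjugate gradient directions scaled by Barzilai–Borwein quotients [3]. To guide an arm along a Lissajous curve, they call their solver from the same initial vector at every sample. Their analysis concerns one equation, while their application is a family of equations. This raises the question of how much work the targets can share.

For one target, Diakonikolas [4], Yoon and Ryu [5], and Park and Ryu [6] established the optimal order $LR/\epsilon$. For moving targets, Kamijima et al. [7] obtained high-order tracking when the solution path is smooth and the corrector converges linearly. Hadiji et al. [8] analyzed contractive algorithms and periodic strongly monotone problems. In parametric convex minimization, Ndiaye et al. [9] counted grid points, Dong et al. [10] bounded the total work for regular solution paths of strongly convex problems, and Pan et al. [11] studied the tradeoff between memory and computation.

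Under (2) alone there is no objective function, and the solutions may jump as the target moves. The best bound known to us comes from solving separately on an $\epsilon$-net, which costs $O(\epsilon^{-d-1})$ for a $d$-parameter family. We replace the size of the net by the following quantity.

**Definition 1.1.** An *$(\epsilon,r)$-packing* of $\Psi$ consists of a finite set $S\subseteq\Psi$, a number $0<a\le1$, and a continuous monotone map $U$ from the union of the closed balls of radius $r$ about $S$ in $E$ into the unit ball of $E$, such that

$$\langle v-v',U(v)-U(v')\rangle\ge a\epsilon\quad\text{whenever $v,v'$ belong to different balls.} \tag{3}$$

The *capacity* $\operatorname{cap}_{\epsilon,r}(\Psi)$ is the supremum of $a|S|$. It is at least 1.

The main results are as follows.

- **Upper bound (Theorem 3.1).** Let $\epsilon\le LR$, and let $\Psi'$ be any $m$-point set within Hausdorff distance $\epsilon/8$ of $\Psi$. Then
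$$N(\Psi,\epsilon)\le (mLR/\epsilon)^{o(1)}\Big(m+\frac{LR}{\epsilon}\operatorname{cap}_{\epsilon,0}(\Psi')\Big).$$
- **Lower bound (Theorem 4.1).** If $\operatorname{diam}\Psi+\epsilon\le LR/640$, then
$$N(\Psi,\epsilon/8)\ge\frac{LR}{2560\,\epsilon}\operatorname{cap}_{\epsilon,\epsilon}(\Psi).$$
- **Sharp exponents (Theorem 5.1).** For periodic families with any number of parameters and smoothness $1<\alpha\le2$, the two bounds have the same worst-case exponent. We do not prove that they agree for every set.

Several tools are borrowed. The predictor uses the transportation formula of Burachik et al. [12]. The coarse-to-fine structure follows cascadic multigrid [13] and Schur complement solvers [14]. Lemma 2.1 is a quantitative relative of the duality between expansive motions and stresses [15], and Lemma 3.2 uses Stein's interpolation argument [16]. The lower bound builds on chain constructions [6] and random rotations [17]. The new ingredients are the capacity, a regularizer that controls the errors passed between levels, and a coupling of chains that prevents one evaluation from advancing many of them.

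Section 2 constructs the algorithm and Section 3 bounds its cost. Section 4 proves the lower bound, Section 5 treats paths and workspaces, and Section 6 concludes.

## 2 A self-scaling multilevel algorithm

Let $\epsilon\le LR$, and fix $\Psi'=\{\psi_1,\dots,\psi_m\}\subset E$ within Hausdorff distance $\epsilon/8$ of $\Psi$. Put

$$\kappa=LR/\epsilon,\qquad \ell=\ln(16m\kappa),\qquad \Gamma=\operatorname{cap}_{\epsilon,0}(\Psi').$$

In Sections 2 and 3 we rescale $x$ and $F$ so that $R=\epsilon=1$ and $L=\kappa$. The letters $C,C_0,C_1$ denote absolute constants.

The map $G=F+\frac14I$ is $2\kappa$-Lipschitz and has a $4$-Lipschitz inverse on $\mathbb R^n$. If $G(x)=F(y)$, monotonicity gives $\langle x,x-y\rangle\le0$, so $\|x\|\le\|y\|$. Each $\psi_i$ is within $1/8$ of some $F(y)$ with $\|y\|\le1$. Hence

$$\|G(x)-\psi_i\|\le\tfrac18\quad\Longrightarrow\quad\|x\|\le2. \tag{4}$$

Such an $x$ satisfies $\|F(x)-\psi\|\le3/4$ for every $\psi$ within $1/8$ of $\psi_i$. It therefore suffices to find one for each $i$.

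For an array $x=(x_i)$ of vectors, write $\|x\|_1=\sum\|x_i\|$, $\|x\|_\infty=\max\|x_i\|$ and $G(x)=(G(x_i))$. Scalar matrices act on the index $i$. A symmetric nonnegative matrix $P$ has the Laplacian $(\mathcal L_Px)_i=\sum_jP_{ij}(x_i-x_j)$, and

$$\langle v,\mathcal L_Px\rangle=\sum_{i<j}P_{ij}\langle v_i-v_j,x_i-x_j\rangle. \tag{5}$$

In particular, $\langle G(x),\mathcal L_Px\rangle\ge0$.

### 2.1 Computing the hierarchy from the capacity

**Lemma 2.1.** On every index set $S\subseteq\{1,\dots,m\}$ there is a symmetric nonnegative matrix $P$, with zero diagonal and row sums $p_i\le1$, such that

$$\|\mathcal L_P\psi\|_1+\sum_{i\in S}(1-p_i)\le\ell\Gamma.$$

**Proof:** By the minimax theorem, it suffices to fix $u$ with $\|u\|_\infty\le1$ and find $P$ with $\langle u,\mathcal L_P\psi\rangle+\sum(1-p_i)\le\ell\Gamma$. Among any $k>\Gamma$ indices, some pair satisfies $\langle\psi_i-\psi_j,u_i-u_j\rangle\le\Gamma/k$, since otherwise they form a packing with $ak>\Gamma$. Match such pairs successively until at most $\Gamma$ indices remain, and let $P$ be the adjacency matrix of the matching. By (5), the total is at most $\Gamma\sum_{k=2}^m1/k+\Gamma\le\ell\Gamma$. ∎

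Set $S_0=\{1,\dots,m\}$. While $|S_k|>8\ell\Gamma$, take a matrix $P_k$ on $S_k$ from Lemma 2.1. Fewer than $|S_k|/4$ indices have $p_i<1/2$. In a maximum cut of $P_k$, each index sends at least half of its weight across the cut. Let $S_{k+1}$ consist of the smaller side and all indices with $p_i<1/2$. Then $|S_{k+1}|\le\frac34|S_k|$, so the process stops at some $J\le4\ell$.

Each $i\in S_k\setminus S_{k+1}$ sends weight at least $1/4$ into $S_{k+1}$. For a scalar array $u$, summing $u_i^2\le2(u_i-u_j)^2+2u_j^2$ with these weights gives

$$\sum_{i\in S_k}u_i^2\le8\langle u,\mathcal L_{P_k}u\rangle+9\sum_{j\in S_{k+1}}u_j^2. \tag{6}$$

Let $D_0=\sum_{k<J}\mathcal L_{P_k}$, and let $D_k$ be its Schur complement onto $S_k$. The eliminated block is positive definite by (6). The form $\langle u,D_ku\rangle$ is the minimum of the form of $D_0$ over all extensions of $u$, so $D_k\succeq\sum_{l\ge k}\mathcal L_{P_l}$.

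Put $b=\lceil\sqrt{\ell\ln\ell}\rceil$. One *stage* passes from $S_{k'}$ to $S_k$, where $k<k'\le k+b$. Listing $S_k\setminus S_{k'}$ first, write

$$D=D_k=\begin{pmatrix}A&-B\\-B^T&A'\end{pmatrix},\qquad D'=D_{k'}=A'-B^TA^{-1}B,\qquad \Pi=\begin{pmatrix}A^{-1}B\\I\end{pmatrix}.$$

Iterating (6) gives $A\succeq9^{-b}I$. The matrix $A^{-1}=\int_0^\infty e^{-tA}dt$ is nonnegative and $A\mathbf1=B\mathbf1$. Thus $\Pi$ is stochastic, and $D'$ is a Laplacian whose diagonal is at most that of $A'$. Moreover $D\Pi x=(0,D'x)$ and $D'\psi=\Pi^TD\psi$. It follows that, for all $k$,

$$(D_k)_{ii}\le4\ell,\qquad \|D_k\psi\|_1\le4\ell^2\Gamma. \tag{7}$$

### 2.2 Computing the scaling parameters from secant products

Suppose that $x$ is known on $S_{k'}$ and that its residual $g=G(x)-\psi$ satisfies $\|g\|_\infty\le\delta$. Form the secant products $\sigma_{jl}=\langle G(x_j)-G(x_l),x_j-x_l\rangle\ge0$. On $S_k$, define

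$$\bar x=\Pi x,\qquad \tilde\psi=\psi+\Pi g,\qquad \eta_i=\sum_{j<l}\Pi_{ij}\Pi_{il}\sigma_{jl}+4\|\psi_i-(\Pi\psi)_i\|+\frac1m. \tag{8}$$

With $T=C_0\ell\,9^b$, the scaling parameters are

$$M=D+T^{-1}I,\qquad w=5\ell\delta^{-2}M^{-1}\eta. \tag{9}$$

Since $M^{-1}$ is nonnegative and $M_{ii}\le5\ell$, we have $w_i\ge\eta_i/\delta^2$. Also $Mw>0$ entrywise. If $\bar x_i$ is the midpoint of two points with secant pair $(s,y)$, the first term of $\eta_i/\delta^2$ is the Barzilai–Borwein quotient $s^Ty/y^Ty$ with $\|y\|$ replaced by $2\delta$.

The residuals contribute $\langle g,D'x\rangle$ to the secant products, so we must keep $\|D'x\|_1$ small at every level. For this purpose we penalize the smoothed length of the trajectory $e^{-tM}s$:

$$\mathcal R(s)=3\delta\int_0^\infty\sum_i h_i\big((Me^{-tM}s)_i\big)\,dt, \tag{10}$$

where $h_i(y)=\sqrt{\tau_i^2+\|y\|^2}-\tau_i$ and $\tau_i=\delta w_i/(25\ell T^2)$. This function is convex. The correction $s$ is the unique solution of the strongly monotone system

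$$G(\bar x_i+s_i)-\tilde\psi_i+s_i/w_i+\nabla_i\mathcal R(s)=0,\qquad i\in S_k. \tag{11}$$

It is computed by the iteration $s\mapsto s'$, started at zero, whose equations are uncoupled:

$$w_i\big(G(\bar x_i+s_i')-\tilde\psi_i\big)+(1+\beta)s_i'=\beta s_i-w_i\nabla_i\mathcal R(s). \tag{12}$$

Here $\beta=7500(\ell T)^3$. Finally, put $\Lambda=C_1\ell^2\ge20$. The constants $C_0$ and $C_1$ are fixed in Lemmas 3.1 and 3.2.

**Algorithm 1: The self-scaling multilevel algorithm**

**Step 1:** Construct the sets $S_k$ and matrices $D_k$. Set $q=\lceil J/b\rceil$, $\delta=\Lambda^{-q}/8$ and $k'=J$.

**Step 2:** For each $i\in S_J$, run the extragradient method from the origin until $\|G(x_i)-\psi_i\|\le\delta$.

**Step 3:** If $k'=0$, stop. Otherwise set $k=\max\{0,k'-b\}$ and compute (8) and (9).

**Step 4:** Approximate the solution of (11) within $\delta/(8\ell m\kappa)$ in $\|\cdot\|_\infty$, using (12) with extragradient inner iterations.

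**Step 5:** Replace $(x,\delta,k')$ by $(\bar x+s,\Lambda\delta,k)$ and return to Step 3.

## 3 Complexity analysis

The four lemmas below concern one stage. They assume that, for some $H\ge16\ell^2\Gamma$,

$$\|G(x)-\psi\|_\infty\le\delta\le\frac1{8\Lambda},\qquad \delta\|D'x\|_1\le H. \tag{13}$$

**Lemma 3.1.** For every $i$ and every vector $y$ with $\|y\|\le4$,

$$\langle G(\bar x_i+y)-\tilde\psi_i,y\rangle\ge-\eta_i. \tag{14}$$

If $C_0$ is large enough, then $\sum\eta_i\le5TH$ and $\sum w_i\le25\ell T^2H/\delta^2$.

**Proof:** Put $z=\bar x_i+y$. Expansion gives

$$0\le\sum_j\Pi_{ij}\langle G(z)-G(x_j),z-x_j\rangle=\langle G(z)-(\Pi G(x))_i,y\rangle+\sum_{j<l}\Pi_{ij}\Pi_{il}\sigma_{jl}.$$

Since $\tilde\psi=\Pi G(x)+\psi-\Pi\psi$, this proves (14).

The entries of $e^{-tA}$ lie between $0$ and $e^{-t/9^b}$. Hence, entrywise,

$$A^{-2}=\int_0^\infty te^{-tA}dt\le TA^{-1}+81^be^{-C_0\ell}\mathbf1\mathbf1^T.$$

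For $j\ne l$ we have $\sum_i\Pi_{ij}\Pi_{il}=(B^TA^{-2}B)_{jl}$ and $(B^TA^{-1}B)_{jl}\le-D'_{jl}$. Also $\sigma_{jl}\le32\kappa$ by (4), and the entries of $B$ sum to at most $4\ell m$. For large $C_0$, (5) therefore gives

$$\sum_i\sum_{j<l}\Pi_{ij}\Pi_{il}\sigma_{jl}\le T\langle G(x),D'x\rangle+1=T\big(\langle D'\psi,x\rangle+\langle g,D'x\rangle\big)+1\le2TH+1.$$

The array $\psi-\Pi\psi$ vanishes on $S_{k'}$, and elsewhere equals $A^{-1}$ applied to the corresponding part of $D\psi$. As $e^{-tA}$ is substochastic, the column sums of $A^{-1}$ are at most $T+m9^be^{-C_0\ell}\le2T$. By (7), $4\|\psi-\Pi\psi\|_1\le2TH$. Thus $\sum\eta_i\le4TH+2\le5TH$. The bound on $w$ follows from $M\mathbf1=\mathbf1/T$. ∎

**Lemma 3.2.** If $C_1$ is large enough, then for all $s$,

$$\|\nabla\mathcal R(s)\|_\infty\le\Lambda\delta/3,\qquad \langle\nabla\mathcal R(s),Ms\rangle\ge3\delta\|Ms\|_1-3H. \tag{15}$$

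Moreover, the Hessian form of $\mathcal R$ is at most $\beta\|\cdot\|_w^2$, where $\|s\|_w^2=\sum\|s_i\|^2/w_i$.

**Proof:** Fix $i$ and a choice of signs, and let $f(z)=\sum_j\pm(e^{-zM})_{ij}$. Then $|f|\le1$ on the positive real axis, and $|f|\le\sqrt m$ for $\operatorname{Re}z\ge0$. The three-lines theorem in the variable $\log z$ gives $|f(z)|\le m^{|\arg z|/\pi}$. Thus $|f|\le2$ on the circle of radius $t/\ell$ about $t>0$, and Cauchy's estimate gives $|f'(t)|\le2\ell/t$.

Write $Me^{-tM}=(Me^{-tM/2})e^{-tM/2}$. Its absolute row sums are then at most

$$\min\{10\ell,\ 4\ell t^{-1}e^{-t/(2T)}\}.$$

The integral of this function is $O(\ell\ln T)=O(\ell^2)$. Since $\|\nabla h_i\|\le1$, the first bound follows.

Replacing $s$ by $e^{-tM}s$ in (10) moves the lower limit of integration to $t$. Differentiation at $t=0$ gives

$$\langle\nabla\mathcal R(s),Ms\rangle=3\delta\sum_ih_i((Ms)_i).$$

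The second bound follows because $h_i(y)\ge\|y\|-\tau_i$ and $\delta\sum\tau_i\le H$.

Let $Y$ be a symmetric nonnegative matrix with $Yw\le c_1w$ and $Y\mathbf1\le c_2\mathbf1$. Cauchy–Schwarz gives $\|Ys\|_w^2\le c_1c_2\|s\|_w^2$. Since $Mw>0$, we may apply this to $e^{-tM}$ and $5\ell I-M$, obtaining $\|e^{-tM}\|_w^2\le e^{-t/T}$ and $\|M\|_w\le10\ell$. As $\nabla^2h_i\preceq I/\tau_i$, the Hessian form in the direction $s$ is at most

$$75\ell T^2\int_0^\infty\|Me^{-tM}s\|_w^2\,dt\le\beta\|s\|_w^2.\qquad∎$$

**Lemma 3.3.** The array $x^+$ returned by the stage satisfies

$$\|G(x^+)-\psi\|_\infty\le\Lambda\delta,\qquad \Lambda\delta\|Dx^+\|_1\le3\Lambda^2H.$$

**Proof:** First let $s$ solve (11) exactly, and put $x^+=\bar x+s$ and $g^+=G(x^+)-\psi$. The solution $y$ of $G(y)=\tilde\psi_i-\nabla_i\mathcal R(s)$ has norm at most 2, by (4) and (15). Monotonicity and (11) give $\langle s_i,\bar x_i+s_i-y\rangle\le0$, so $\|s_i\|\le4$. Hence (14) applies, and $u_i=s_i/w_i$ satisfies

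$$\|u_i\|^2\le\delta^2+\Lambda\delta\|u_i\|/3.$$

Thus $\|u_i\|\le\delta+\Lambda\delta/3$ and $\|g^+\|_\infty\le2\delta+2\Lambda\delta/3\le(\Lambda-1)\delta$. In particular $\|x^+\|_\infty\le2$.

We now pair (11) with $Ms$. The off-diagonal entries of $M$ are nonpositive, so

$$\langle u,Ms\rangle\ge\tfrac12\sum_{i,j}M_{ij}w_j\big(\|u_i\|^2+\|u_j\|^2\big)=\tfrac12\sum_i\|u_i\|^2\big((Mw)_i+w_i/T\big)\ge0.$$

By Lemma 3.1, $T^{-1}\langle G(x^+)-\tilde\psi,s\rangle\ge-5H$. By (5), (7) and $\|D\bar x\|_1=\|D'x\|_1$,

$$\langle g^+,Ds\rangle=\langle G(x^+),Dx^+\rangle-\langle D\psi,x^+\rangle-\langle g^+,D\bar x\rangle\ge-H-\Lambda H.$$

The matrix $(TM)^{-1}$ is doubly stochastic. Therefore $\|Ds\|_1\le2\|Ms\|_1$ and $\langle\Pi g,Ds\rangle\le2\delta\|Ms\|_1$.

Since $G(x^+)-\tilde\psi=g^+-\Pi g$, these estimates and (15) yield $\delta\|Ms\|_1\le(\Lambda+9)H$. Consequently $\delta\|Dx^+\|_1\le(2\Lambda+19)H$. The error allowed in Step 4 adds at most $\delta$ to the residual and at most $H$ to the last bound. The claim follows from $\Lambda\ge20$. ∎

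We use the following standard fact [18]. For an $L'$-Lipschitz, $\mu$-strongly monotone equation, the extragradient method with step $1/(4L')$ halves the distance to the solution in $O(L'/\mu)$ evaluations.

**Lemma 3.4.** If $H$ and $1/\delta$ are $e^{O(\ell)}$, the stage uses $O\big(\beta\ell^2(m+\kappa\ell T^2H/\delta^2)\big)$ evaluations.

**Proof:** By convexity and Lemma 3.2, the right side of (12) is $\beta$-Lipschitz in $\|\cdot\|_w$. The left side is $(1+\beta)$-strongly monotone in the corresponding inner product. The iteration therefore contracts by the factor $\beta/(1+\beta)$.

The numbers $w_i$, $1/w_i$ and $\beta$ are $e^{O(\ell)}$, and the solution satisfies $\|s\|_\infty\le4$. Thus $O(\beta\ell)$ iterations suffice, with each equation solved to accuracy $e^{-C\ell}$. Equation $i$ has condition number at most $1+2\kappa w_i$, so each solve costs $O(\ell(1+\kappa w_i))$. Sum over $i$ and apply Lemma 3.1. ∎

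**Theorem 3.1.** Let $\epsilon\le LR$, and let $\Psi'\subset E$ have $m$ points and Hausdorff distance at most $\epsilon/8$ from $\Psi$. With $\ell=\ln(16mLR/\epsilon)$,

$$N(\Psi,\epsilon)\le e^{C\sqrt{\ell\ln\ell}}\Big(m+\frac{LR}{\epsilon}\operatorname{cap}_{\epsilon,0}(\Psi')\Big),$$

and Algorithm 1 satisfies this bound deterministically.

**Proof:** Since $|S_J|\le8\ell\Gamma$, Step 2 costs $O(\kappa\ell^2\Gamma)$. If $J=0$, we are done. Otherwise (4) and (7) give (13) with $H=16\ell^2\Gamma$. By Lemma 3.3, each stage multiplies $\delta$ by $\Lambda$ and $H$ by $3\Lambda^2$. After $q$ stages, all $m$ residuals are at most $1/8$, as required in (4).

We have $q\le1+4\sqrt{\ell/\ln\ell}$. Hence $T$, $\beta$, $1/\delta$ and $H/\Gamma$ remain below $e^{C\sqrt{\ell\ln\ell}}$ throughout. Lemma 3.4 completes the proof. ∎

## 4 A lower bound for all algorithms

Let $V=\operatorname{diam}\Psi$ and assume $V+\epsilon\le LR/640$. Rescale $x$ so that $L=2$, and write the rescaled radius as $8R_0$. Then $V+\epsilon\le R_0/40$.

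Take an $(\epsilon,\epsilon)$-packing with targets $\psi_i$, $i\in S$, and translate the targets so that $\psi_1=0$ is one of them. They are more than $2\epsilon$ apart. Shrink the balls to radius $\epsilon/2$. We may assume that $a\ge\epsilon/(V+\epsilon)$: if $|S|=1$, take $a=1$, and otherwise the map equal to $\psi_i/V$ on ball $i$ satisfies (3) with $a=\epsilon/V$. Set

$$K=\Big\lfloor\frac{aR_0}{40\epsilon}\Big\rfloor\ge1,\qquad \rho=\epsilon\sqrt K,\qquad \lambda=\frac1{8K}.$$

For $1\le k\le2K$, define

$$y_k^*=\frac{4K-k}{6K^2-K},\qquad \gamma_k=9-8Ky_k^*-2\sum_{l\le k}y_l^*.$$

Then $\sum y_k^*=1$ and $\frac1{3K}\le y_k^*\le\frac4{5K}$. The numbers $\gamma_k$ are positive, and they increase because $\gamma_{k+1}-\gamma_k=2(k+1)/(6K^2-K)$.

Write $x=(\xi,z)\in E\oplus E^\perp$, and choose orthonormal vectors $e_{ik}\in E^\perp$ for $i\in S$ and $1\le k\le2K$. Let $\mathcal K$ be the convex hull of all points

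$$\big(v,\ R_0U(v),\ R_0\langle v,U(v)\rangle,\ \mathbf e_i\big),\qquad v\text{ in ball }i,$$

where $\mathbf e_i$ is a coordinate vector of $\mathbb R^S$. This set is compact. Define

$$\mathcal P=\Big\{(v,p,c,\mu,y):\ (v,p,c,\mu)\in\mathcal K,\ \ y_{ik}\ge0,\ \ \sum_ky_{ik}\ge2\mu_i-1\Big\}.$$

Given $x$, we seek a point of $\mathcal P$ that maximizes, over the primed variables in $\mathcal P$, the linear function

$$\langle v',\xi-v-\tfrac12p\rangle+\tfrac12\langle p',v\rangle-\tfrac12c'-\rho^2\langle\mu',\mu\rangle+\sum_{i,k}y'_{ik}\pi_{ik}, \tag{16}$$

where

$$\pi_{ik}=\rho\langle e_{ik},z\rangle-\rho^2\Big(\gamma_k+2\sum_{l\le k}y_{il}\Big).$$

This is an affine variational inequality. It is coercive in its only unbounded variable $y$, so it has a solution [19]. Put $F_0(x)=(v,\rho\sum y_{ik}e_{ik})$.

Add the optimality conditions for two solutions and use $2\sum_{l\le k}t_kt_l\ge\sum t_k^2$. With $\Delta$ denoting differences, we obtain

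$$\langle\Delta F_0,\Delta x\rangle\ge\|\Delta F_0\|^2+\rho^2\|\Delta\mu\|^2. \tag{17}$$

Thus $F_0$ and $\mu$ are single-valued, $\mu$ is $1/\rho$-Lipschitz, and $Q=I-2F_0$ is nonexpansive. Let $P_0$ be the projection onto the ball of radius $2R_0$, and define

$$F(x)=\lambda(0,z)+\tfrac12\big(x-Q(P_0x)\big).$$

This map is 2-Lipschitz and satisfies $\langle\Delta F,\Delta x\rangle\ge\lambda\|\Delta z\|^2$.

**Lemma 4.1.** Every $\psi\in\Psi$ has a solution of norm at most $8R_0$. If $\|F(x)-\psi_i\|\le\epsilon/8$, then $\|z\|\le R_0$, and the component of $z$ in $\operatorname{span}\{e_{ik}:k>K\}$ has norm at least $\rho$.

**Proof:** For $v$ in ball $i$, put

$$p=R_0U(v),\qquad z_i^*=-8K\rho\sum_ky_k^*e_{ik},\qquad x_v=(v+p,z_i^*).$$

Then $\|z_i^*\|\le12K\epsilon\le0.3R_0$ and $\|x_v\|\le2R_0$. We claim that the problem at $x_v$ is solved by $(v,p,\langle v,p\rangle,\mathbf e_i,y)$, where $y_{ik}=y_k^*$ and all other entries of $y$ vanish.

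At a generator of $\mathcal K$, the first three terms of (16) equal $\frac12\langle v,p\rangle-\frac12\langle v'-v,p'-p\rangle$. By (3), at any feasible point they fall below their value at the candidate by at least $20\rho^2(1-\mu_i')$. The fourth term gains $\rho^2(1-\mu_i')$. Since $\pi_{ik}=-9\rho^2$ and $\pi_{jk}<0$ for $j\ne i$, the last term gains at most $18\rho^2(1-\mu_i')$. This proves the claim, and hence $F(x_v)=(v,0)$.

The equation $F(x)=\psi$ is equivalent to $x+2\lambda(0,z)=2\psi+Q(P_0x)$. For $v=\psi_1=0$ we have $\|Qx_v\|\le3R_0$, so the right side always has norm at most $8R_0$. Brouwer's theorem gives the first assertion.

Finally, suppose that $F(x)=(v,f)$ is within $\epsilon/8$ of $\psi_i$. Comparison with $x_v$ gives $\lambda\|z-z_i^*\|^2\le\langle f,z-z_i^*\rangle$, so $\|z-z_i^*\|\le K\epsilon=\rho\sqrt K$. The last $K$ coordinates of $z_i^*$ have norm at least $\frac83\rho\sqrt K$, which proves the remaining assertions. ∎

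We disclose the vectors of each chain $e_{i1},e_{i2},\dots$ in order, and call the others *hidden*. At a query $x$, compute the value $\hat\mu$ of $\mu$ at $P_0x$ with all hidden coordinates replaced by zero. Then disclose the next vector, if there is one, of every chain with $\hat\mu_i>0.4$. At most two vectors are disclosed, and their indices depend only on the query and on earlier disclosures. Fix

$$0<\theta<\rho\min\Big\{\tfrac1{10},\ \gamma_1,\ \tfrac12\min_k(\gamma_{k+1}-\gamma_k)\Big\}.$$

**Lemma 4.2.** If the hidden component of $P_0x$ has norm at most $\theta$, then $F(x)$ is determined by $x$ and the vectors disclosed up to and including this query.

**Proof:** Suppose that $y_{ik}>0$ in the solution at $P_0x$, with $e_{ik}$ hidden before the query. Since $\pi_{ik}<0$, the constraint of chain $i$ must be active. Hence $\mu_i>1/2$, and $\hat\mu_i>0.4$ by (17). If $e_{i,k-1}$ were also hidden, then $\pi_{i,k-1}>\pi_{ik}$, and moving mass to $y_{i,k-1}$ would increase (16). So $e_{ik}$ is disclosed at this query.

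The solution therefore also solves the restricted problem in which $y_{jl}=0$ for all vectors that remain hidden. That problem involves only disclosed vectors, and its value of $F_0$ is unique by the argument for (17). ∎

**Theorem 4.1.** If $\operatorname{diam}\Psi+\epsilon\le LR/640$, then

$$N(\Psi,\epsilon/8)\ge\frac{LR}{2560\,\epsilon}\operatorname{cap}_{\epsilon,\epsilon}(\Psi).$$

**Proof:** Choose the orthonormal family $(e_{ik})$ uniformly at random, and consider an algorithm making fewer than $K|S|/2$ queries. Simulate it with answers computed from the restricted problems, answering zero if one has no solution.

Conditionally on the simulated history, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $\dim E^\perp-2K|S|$. Consider the projected queries, and those output components $z(\psi_i)$ that have norm at most $R_0$. By Markov's inequality, with probability tending to 1 as $n\to\infty$, all of them have hidden components of norm at most $\theta$.

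On that event, the simulated and true runs coincide by Lemma 4.2. Some chain has fewer than $K$ disclosed vectors, so the output for its target fails by Lemma 4.1. Hence $N(\Psi,\epsilon/8)\ge K|S|/2\ge a|S|R_0/(160\epsilon)$. In the original units $R_0=LR/16$. Taking the supremum over packings completes the proof. ∎

## 5 Application

Fix $L,R,V>0$, an integer $d\ge1$ and $1<\alpha\le2$. Let $\mathcal H$ be the class of maps $\psi:\mathbb R^d\to E$, with $E$ of any finite dimension, that have period 1 in each variable and satisfy

$$\|\psi(t+h)-\psi(t)\|\le V|h|,\qquad \|\psi(t+h)-2\psi(t)+\psi(t-h)\|\le V|h|^\alpha.$$

Constants $c,C$ in this section may depend on these fixed parameters.

**Lemma 5.1.** Let $\phi$ be 1-periodic with second derivative bounded by $B$. Let $\Psi'$ be the image under $\phi$ of the grid $(\nu^{-1}\mathbb Z/\mathbb Z)^d$, where $\nu\ge2$. Then

$$\operatorname{cap}_{\epsilon,0}(\Psi')\le1+C\ln\nu\cdot\begin{cases}\sqrt{B/\epsilon},&d=1,\\ B\nu^{d-2}/\epsilon,&d\ge2.\end{cases}$$

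**Proof:** Take a packing with $|S|\ge2$, and identify $S$ with a set of grid points. By the Debrunner–Flor theorem [20], a finite monotone set of pairs $(v,u)$ with $\|u\|\le1$ extends to any further $v$ with the same bound on $u$. We thus obtain $u_t$ on the whole grid, with $\|u_t\|\le1$ and

$$\sigma(t,t')=\langle\phi(t)-\phi(t'),u_t-u_{t'}\rangle\ge0.$$

For each grid vector $h$, summation by parts gives

$$\sum_t\sigma(t,t+h)\le\nu^dB|h|^2. \tag{18}$$

Choose $\delta\ge1/\nu$ and $S'\subseteq S$ with $|S'|\ge|S|/(C\ln\nu)$, such that each $t\in S'$ has its nearest neighbour $t^*\in S$ at sup-norm distance in $[\delta,2\delta]$. Let $Q_t$ be the grid cube of half-side $4\delta$ about $t$, with all data extended periodically. By symmetry, the mean of $\phi$ over $Q_t$ is within $CB\delta^2$ of $\phi(t)$. The expansion used in Lemma 3.1 then gives

$$\operatorname*{avg}_{t'\in Q_t}\sigma(t,t')\le\tfrac12\operatorname*{avg}_{t',t''\in Q_t}\sigma(t',t'')+CB\delta^2. \tag{19}$$

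For $|h|_\infty\le2\delta$, consider the parallelogram $t,\ t+h,\ t^*,\ t^*-h$. The sum of $\sigma$ over its sides, minus the sum over its diagonals, is the inner product of the alternating sums of $\phi$ and $u$. Its absolute value is at most $CB\delta^2$. Average over $h$, and use $\sigma(t,t^*)\ge a\epsilon$ and (19):

$$a\epsilon\le C\Big(\operatorname*{avg}_{Q_t\times Q_t}\sigma+\operatorname*{avg}_{Q_{t^*}\times Q_{t^*}}\sigma+B\delta^2\Big).$$

The set $S'$ is $\delta$-separated, so these cubes have bounded overlap and $|S'|\le C\delta^{-d}$. Summing over $S'$ and applying (18) gives $a\epsilon|S'|\le CB\delta^{2-d}$. For $d\ge2$, use $\delta\ge1/\nu$. For $d=1$, use $\delta\le C/|S'|$ and $a\le1$. ∎

For $\alpha<2$, the hardest targets are Lissajous figures with geometrically increasing frequencies.

**Lemma 5.2.** Let $1<\alpha<2$. For every small $\epsilon$, some member of $\mathcal H$ has an image $\Psi$ with $\operatorname{diam}\Psi\le LR/1000$ and

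$$\operatorname{cap}_{\epsilon,\epsilon}(\Psi)\ge\frac{c}{\sqrt{\ln(1/\epsilon)}}\max\big\{\epsilon^{-d/\alpha},\ \epsilon^{2-d-2/\alpha}\big\}.$$

**Proof:** Constant rescalings of the parameter, and of the targets together with $\epsilon$, affect only the constants. We therefore use period $2\pi$ and ignore the normalization. Choose $h=2^{-k_0}$ with $C_2\epsilon\le h^\alpha\le4C_2\epsilon$, where $C_2$ is large. In $\mathbb C^{k_0+1}$, regarded as a real space, put

$$\phi(t)=\big(2^{-k\alpha}e^{\mathrm i2^kt}\big)_{k=0}^{k_0},\qquad u(t)=\big(e^{\mathrm i2^kt}\big)_{k=0}^{k_0},\qquad \Omega_t=\frac{\dot u\dot\phi^T-\dot\phi\dot u^T}{\|\dot\phi\|^2}.$$

Geometric sums show that $\phi$ satisfies the two difference bounds uniformly in $k_0$. They also give

$$1\le\|\dot\phi\|\le C,\qquad \|\ddot\phi\|+|\langle\dot u,\dot\phi\rangle|\le Ch^{\alpha-2},$$

$$\|\dot u\|+\|\Omega_t\|\le C/h,\qquad \|\ddot u\|+\|\dot\Omega_t\|\le C/h^2.$$

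Define $U(\phi(t)+\zeta)=u(t)+\Omega_t\zeta$ for $\|\zeta\|\le\epsilon$. This is monotone on each ball because $\Omega_t$ is skew-symmetric.

Let $r=|t-t'|\le\pi$ and $\hat r=\min\{r,h\}$. For points $\phi(t)+\zeta$ and $\phi(t')+\zeta'$, the product in (3) equals

$$\langle\Delta\phi,\Delta u\rangle+\langle\zeta,\Delta u-\Omega_t\Delta\phi\rangle-\langle\zeta',\Delta u-\Omega_{t'}\Delta\phi\rangle+\langle\zeta,(\Omega_t-\Omega_{t'})\zeta'\rangle.$$

The first term is $\sum_k2^{-k\alpha}|e^{\mathrm i2^kr}-1|^2\ge cr\hat rh^{\alpha-2}$. To see this, keep $k=k_0$ if $r\le h$, and otherwise keep an index with $1/2\le2^kr\le\pi$.

We have $\|\dot u-\Omega_t\dot\phi\|\le Ch^{\alpha-2}$. Using Taylor's formula for $r\le h$ and the first-order bounds for $r>h$, the other three terms total at most

$$C\big(\epsilon rh^{\alpha-2}+\epsilon r\hat rh^{-2}+\epsilon^2\hat rh^{-2}\big)$$

in absolute value. If $r\ge C_2\epsilon$ and $C_2$ is large, this is at most half of the first term.

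Now take $\psi(t)=(\phi(t_1),\dots,\phi(t_d))$, let $U$ act on each factor, and sample on a grid of spacing $r_0\in[C_2\epsilon,h]$. After dividing $U$ by $C\sqrt{\ln(1/\epsilon)}$, we obtain a packing with

$$|S|\ge cr_0^{-d},\qquad a=\frac{c\,r_0^2h^{\alpha-2}}{\epsilon\sqrt{\ln(1/\epsilon)}}\le1.$$

The choices $r_0=h$ and $r_0=C_2\epsilon$ give the two bounds. ∎

**Theorem 5.1.** Let $\chi=1+1/\alpha$ if $d=1$, and $\chi=d-1+2/\alpha$ if $d\ge2$. As $\epsilon\to0$,

$$\sup_{\psi\in\mathcal H}N(\psi(\mathbb R^d),\epsilon)=\epsilon^{-\chi+o(1)}.$$

If $\alpha=2$, the same formula holds for each individual $\psi\in\mathcal H$ whose derivative has rank $d$ somewhere and whose image has diameter less than $LR/640$.

**Proof:** Convolve $\psi$ with a smooth even kernel of width $c\epsilon^{1/\alpha}$. The second-difference bound shows that the result $\phi$ is within $\epsilon/16$ of $\psi$ and has second derivative at most $B=C\epsilon^{1-2/\alpha}$. Take $\nu=\lceil16\sqrt d\,V/\epsilon\rceil$. Lemma 5.1 and Theorem 3.1 give the upper bound, since $\nu^d\le C\epsilon^{-\chi}$.

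For $\alpha<2$, the lower bound follows from Lemma 5.2 and Theorem 4.1.

For $\alpha=2$, let $\psi$ satisfy the rank and diameter conditions. A small product of circles is one such map. Let $V_0$ be the diameter of its image. For small $\Delta\ge4\epsilon$, the image contains $c_\psi\Delta^{-d}$ points $\psi_i$ at mutual distance at least $\Delta$. Setting $U=(\psi_i-\psi_1)/V_0$ on ball $i$ gives an $(\epsilon,\epsilon)$-packing with

$$a=\min\{1,\ \Delta^2/(2V_0\epsilon)\}. \tag{20}$$

Take $\Delta=\sqrt{2V_0\epsilon}$ if $d=1$ and $\Delta=4\epsilon$ if $d\ge2$, and apply Theorem 4.1. ∎

**Remark 5.1.** The six target curves of [1] have $d=1$ and $\alpha=2$. For any map satisfying our assumptions, each can be solved in its entirety with $\epsilon^{-3/2+o(1)}$ evaluations, however finely it is later sampled. A rectangular workspace of dimension $d\ge2$ is covered through the substitution $t_j\mapsto\sin^2\pi t_j$. Its inverse table needs order $\epsilon^{-d}$ different entries, and Algorithm 1 spends only $\epsilon^{-o(1)}$ evaluations per entry.

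**Remark 5.2.** Under the diameter condition, (20) shows that $m$ targets at mutual distance at least $C\sqrt{V_0\epsilon}$ require order $mLR/\epsilon$ evaluations, even if they are collinear. This is a nonlinear effect, since two solves suffice for collinear targets when $F$ is affine.

**Remark 5.3.** A periodic monotone map is constant, so the joint-angle model in [1] does not satisfy (2), and our theorems do not apply to it. They do apply to an arm with extensible link vectors $q_j$ and a convex energy $W$ with Lipschitz gradient, provided its equilibria are bounded as assumed. With endpoint force $f$, the equilibrium map

$$F(q,f)=\Big((\nabla_jW(q)-f)_j,\ \sum_jq_j\Big)$$

is monotone and Lipschitz, and the targets are $(0,\psi)$.

## 6 Conclusion

We bounded the cost of solving a Lipschitz monotone equation over an arbitrary compact target set by packing capacities that depend only on the targets. The lower bound holds for randomized algorithms in high dimension when the accuracy and the diameter are small relative to $LR$. For periodic families of smoothness $1<\alpha\le2$, the bounds determine the optimal exponent. For smooth families of dimension at least two, sharing work removes almost the entire factor $1/\epsilon$ that a single target requires.

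It remains open whether the two capacities agree up to subpolynomial factors for all sets, after the best choice of $\Psi'$, and whether the overhead in Theorem 3.1 can be removed. That overhead is large, and we make no claim about the practical speed of Algorithm 1.
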